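# SUBEXPONENTIALLY MANY SCENARIOS SUFFICE FOR LIPSCHITZ CONVEX MULTISTAGE PROBLEMS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

For multistage stochastic programs with generally dependent data, the known bounds on the number of scenarios needed to bring the total error below $\varepsilon$ are exponential in the number $T$ of periods. This paper removes the exponential growth when the decisions range over a cube of fixed dimension and the costs, which couple consecutive decisions, are convex, $\Lambda$-Lipschitz and bounded by $\Lambda$. For every $\gamma>0$, it is enough to sample $\exp(CT^\gamma\log^C(3T\Lambda/\varepsilon))$ scenarios, where $C$ depends only on $\gamma$ and the dimension. The random process is arbitrary, provided that it can be simulated from any history. The proof shows that on every scenario tree, with any weights, $CT^\gamma\log^C(3T\Lambda/\varepsilon)$ aggregation steps suffice.

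**1. Introduction.** A planner who acts in $T$ successive periods cannot inspect every possible future. With only two outcomes per period there are $2^T$ of them. Scenario analysis rests on the hope that far fewer will determine a good decision.

Rockafellar and Wets [1] put such analysis on a rigorous footing. Their progressive hedging algorithm alternates calculations inside individual scenarios with *aggregation*, which averages over the scenarios that cannot yet be told apart. They take the scenario set as given and of modest size. This leaves open how many scenarios the underlying problem requires, and how many aggregations are required uniformly over scenario trees. The two questions are connected. A decision reached after $R$ aggregations involves conditional expectations nested only $R$ deep, and these can be estimated from a number of scenarios exponential in $R$. Backward induction has $R=T$.

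To be specific, let $\xi_1,\dots,\xi_T$ be a random process unaffected by the decisions, let $Q=[-1,1]^n$, and fix $x_0\in Q$. Consider the problem

$$(\mathscr P)\qquad \text{minimize } E\sum_{t=1}^T f_t(\xi_1,\dots,\xi_t;\,x_{t-1},x_t)$$

over policies in which $x_t\in Q$ depends only on $\xi_1,\dots,\xi_t$. On $Q\times Q$, each $f_t$ is assumed to be convex, $\Lambda$-Lipschitz and bounded in absolute value by $\Lambda\ge1$. Further convex constraints are covered whenever they have exact penalties of this kind.

The bounds for sample average approximation [2] and for dynamic stochastic approximation [3] are exponential in $T$. Shapiro and Nemirovski [4] regarded this growth as evidence that multistage problems are intractable in general; see [5] for a recent discussion. In fixed dimension, dual dynamic programming avoids it if the stages are independent [6], [7].

For general dependence, Chen and Goldberg [8] obtained a polynomial bound for optimal stopping at fixed accuracy. Cetin, Chen and Goldberg [9] treated packing problems with an error proportional to $T$. The closest result for convex costs is that of Zhang and Jaillet [10], who reach total error $\varepsilon T$ in any dimension with $O(T\min\{e^{C/\varepsilon^2},(C/\varepsilon)^{2T}\})$ gradient evaluations. That bound is subexponential only when the permitted total error grows faster than $\sqrt T$.

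We prove that, for fixed $n$ and $\gamma>0$, problem $(\mathscr P)$ can be solved to *total* error $\varepsilon$ from

$$\exp\big(CT^\gamma\log^C(3T\Lambda/\varepsilon)\big)$$

conditionally simulated scenarios (Theorem 7.2). No independence, Markov property or mixing is assumed, nor smoothness or strong convexity. The constants are large, and the result concerns complexity, not practical computation. Its source is a bound on the number of aggregations (Theorem 7.1), attained by a scheme different from progressive hedging.

The argument turns on an alternative. If a change in the distant future has little effect on present decisions, it can be ignored. If it has a substantial effect, some direction in the state space must carry that effect across the intervening periods. Such directions can be found before the change is known. Along them the state and its price have small total drift, so one coordinate can be handled by a first-order method. What remains is a problem of dimension $n-1$.

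**2. General framework.** Until §7 there are finitely many scenarios with positive weights, and information increases with time. Conditional expectation at time $t$ is denoted by $E_t$.

The induction requires a class larger than $(\mathscr P)$. A problem of *type* $(n,m)$ has convex functions $c_{t,i}$, $i=1,\dots,m$, known at time $t+1$. Its cost in period $t$ is

$$\Phi_t(x,X)=\min_{a,U}\ \max_i\ E_t\,c_{t,i}(x,a,U,X).\tag{2.1}$$

Here $x\in\mathbb R^n$ is the present state and $a\in[-1,1]^m$ is chosen at time $t$. The control $U\in[-1,1]^m$ and the next state $X\in Q$ are chosen at time $t+1$. The cost-to-go functions are

$$V_t(x)=\min_X\{\Phi_t(x,X)+E_tV_{t+1}(X)\},\qquad V_T=0.\tag{2.2}$$

By increasing $m$ one can add convex costs, penalize the absolute value of the expectation of an affine function, or take the positive part of a period's cost. A terminal function at a stopping time can be absorbed into (2.1). Convex Lipschitz functions on cubes are extended to the whole space by infimal convolution.

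The problem has *size* $Z\ge\max\{T,3\}$ if each $c_{t,i}$ is $Z$-Lipschitz and $|c_{t,i}(0)|\le Z$. Put $L=\log Z$, and fix an integer $D$, the eventual depth of recursion. The letter $C$ denotes constants depending on $n,m,D$, while $c$ denotes *absolute* constants. A quantity is *moderate* if it is at most $Z^C$. It is *negligible* if it can be made smaller than any prescribed power of $1/Z$. All auxiliary problems below have moderate size.

A *hedging scheme* proceeds in rounds. Each scenario holds its own functions $c_{t,i}$ and the answers it has received. From these it computes a list of numbers, each labelled by a time; the labels are the same for all scenarios. For an entry $Y$ labelled $t$ it receives an estimate of $E_tY$. The estimate is known at time $t$ and has negligible error, but is otherwise arbitrary. List lengths, entries and the work per scenario must be moderate. Thus a round is an inexact application of the aggregation operator of [1] to an enlarged list of variables.

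To *solve* a problem is to compute all the $V_t$ on a fine grid in $3Q$ with negligible error. Convex interpolation then makes them available as cost functions. A moderate number of problems can be solved in the same rounds, and we call this a *batch*.

Our scheme divides the horizon into $B$ windows and keeps an estimate of the cost-to-go at each window boundary.

*Step* 1. *Solve all windows in one batch, with the current estimates as terminal functions.*

*Step* 2. *In all windows at once, construct the guides of §4.*

*Step* 3. *Pass backward through the windows and replace the estimates as in §6, solving only problems of dimension $n-1$. Return to Step* 1.

The alternation of parallel solves with a cheaper serial pass resembles the parareal method [11]. The distance in §3 comes from enlargements of monotone operators [12]. The ellipsoid argument in §4 adapts that of John [13]. Section 5 uses mirror descent [14] with the hyperbolic entropy of [15]. Standard convex analysis is taken from [16].

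**3. Basic properties.** We begin with a single period.

PROPOSITION 3.1. *Let $F_{t+1}$ be convex, of moderate size and known at time $t+1$. For all $t$ and all grid points $x\in3Q$, one round yields the minimum of $\Phi_t(x,X)+E_tF_{t+1}(X)$, a minimizing $X$, and its cost $\Phi_t(x,X)$, up to negligible errors in value.*

PROOF. Put $x$, $a$ and convex weights on the indices $i$ on fine grids. At each grid point, each scenario minimizes the weighted sum of the $c_{t,i}$, plus $F_{t+1}$, over the remaining variables. It submits the values of these functions at its minimizer. By the minimax theorem, some $a$ and some convex combination of the corresponding minimizers are nearly optimal. Linear programming finds the combination from the aggregated values. □

Consequently, solving a problem also provides nearly optimal policies from all initial states.

We replace $\Phi_t$ by its Moreau envelope in $x$, with a negligible smoothing parameter. This adds $n$ controls and changes values negligibly. For any convex terminal function, the earlier cost-to-go functions then have moderately Lipschitz gradients on $3Q$.

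Consider times $0,\dots,b$ and a convex Lipschitz terminal function $V_b$. An *arc* is an adapted pair $(x_t,p_t)$ such that $p_b\in\partial V_b(x_b)$ and

$$\Phi_t(x,X)\ge\Phi_t(x_t,x_{t+1})+\langle p_t,x-x_t\rangle-E_t\langle p_{t+1},X-x_{t+1}\rangle\tag{3.1}$$

for all $x\in3Q$ and $X\in Q$. The optimality conditions for (2.2) provide an arc from every initial state, with $p_t\in\partial V_t(x_t)$. For two arcs, even with different terminal functions, (3.1) shows that

$$\langle p_t-p_t',x_t-x_t'\rangle\quad\text{is a supermartingale.}\tag{3.2}$$

Arcs can be computed with a negligible defect in (3.1). Smooth $V_b$ as well, take a nearly optimal policy, and obtain $p_t=\nabla V_t(x_t)$ by finite differences. Apply $\Phi_t\ge V_t-E_tV_{t+1}$ a fraction $\theta$ of the way from $(x_t,x_{t+1})$ to $(x,X)$. By convexity, a one-period optimality error $\zeta$ gives a defect of at most $\zeta/\theta+Z^C\theta$.

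We omit negligible errors from now on. All decisions, including stopping decisions, are made from computed quantities and are therefore adapted. The proofs use only the inequalities these quantities satisfy, never closeness to an error-free run. Errors in those inequalities are multiplied by moderate factors, and the precision is chosen last.

Additive constants in a cost-to-go function do not affect decisions. We therefore compare convex Lipschitz functions on $Q$ by

$$\delta(f,g)^2=\sup\{-\langle p-p',x-x'\rangle:\ p\in\partial f(x),\ p'\in\partial g(x')\},$$

with subgradients taken relative to $Q$. Note that $\delta(f,g)^2\le2\sup|f-g|$.

PROPOSITION 3.2. (a) *The distance $\delta$ satisfies the triangle inequality. If two terminal functions are within $\delta_0$ in every scenario, so are their cost-to-go functions.*

(b) *Let $f,g$ be convex and moderately Lipschitz on $[0,1]$. Suppose that $(f'(t)-g'(t'))(t-t')\ge-d$ wherever the derivatives exist, with $1/d$ moderate. Then, for $0<\theta\le1/2$,*

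$$|(g-f)(1)-(g-f)(0)|\le2\theta\int_0^1|f'|+CdL/\theta.$$

PROOF. (a) Given $(x,p)$ and $(x',p')$, compare both with a subgradient of the intermediate function at $\lambda x+(1-\lambda)x'$. If the two distances are $\delta_1,\delta_2$, this gives

$$\langle p-p',x-x'\rangle\ge-\delta_1^2/(1-\lambda)-\delta_2^2/\lambda.$$

Optimize $\lambda$. The second assertion follows from (3.2).

(b) Compare $g'(t)$ with $f'(t\pm\theta t(1-t))$. The one-sided errors are bounded both by $d/(\theta t(1-t))$ and by a moderate constant, so they integrate to at most $CdL/\theta$. The two substitutions map $[0,1]$ onto itself and have derivatives in $[1-\theta,1+\theta]$. □

In particular, if $\delta(f,g)\le1$ and $p\in\partial f(y)$, then

$$|(g-f)(x)-(g-f)(y)|\le2\theta\,[f(x)-f(y)-\langle p,x-y\rangle]+CL/\theta.\tag{3.3}$$

Taking $\theta=1/2$ shows that $p$ is a $CL$-subgradient of $g$ at $y$.

Now fix a window $0,\dots,b$ and condition on the information at its start. The problem solved there in Step 1 is called the *background*. Choose one of its arcs. Move the origin at each time to the state of this arc, subtract the right side of (3.1) from $\Phi_t$, and subtract the background's tangent from every cost-to-go function. This changes neither optimal policies nor $\delta$. We keep the names $Q$ and $3Q$ for the translated cubes. The background cost-to-go functions, now called $\Gamma_t$, satisfy

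$$\Phi_t\ge0=\Phi_t(0,0),\qquad\Gamma_t\ge0=\Gamma_t(0).$$

For a policy $x$ write $\Phi_t(x)=\Phi_t(x_t,x_{t+1})$. For an adapted process $p$ put

$$\Phi_t^*(p)=\sup_{x,X}\{\langle p_t,x\rangle-E_t\langle p_{t+1},X\rangle-\Phi_t(x,X)\},$$

and let $\Gamma_b^*$ be the conjugate of $\Gamma_b$ relative to $Q$. Define

$$P_t(x)=E_t\Big[\sum_{i\ge t}\Phi_i(x)+\Gamma_b(x_b)\Big],\qquad P_t^*(p)=E_t\Big[\sum_{i\ge t}\Phi_i^*(p)+\Gamma_b^*(p_b)\Big].$$

By Fenchel's inequality,

$$P(x),\quad P^*(p),\quad P(x)+P^*(p)-\langle p,x\rangle\quad\text{are nonnegative supermartingales.}\tag{3.4}$$

Also $\Gamma_t(x_t)\le P_t(x)$, and $\langle p_t,w\rangle\le\Gamma_t(w)+P_t^*(p)$ for every state $w$. For an arc,

$$P_0(x)+P_0^*(p)=\langle p_0,x_0\rangle+E[\Gamma_b(x_b)+\Gamma_b^*(p_b)-\langle p_b,x_b\rangle].\tag{3.5}$$

The same statements hold between stopping times $\alpha\le\beta$, with $\Gamma_\beta$ in place of $\Gamma_b$.

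For an adapted process put $\|X\|=\sup|X|+E\sum_t|E_tX_{t+1}-X_t|$, the supremum being over times and scenarios.

PROPOSITION 3.3. (a) *If $Y\ge0$ is a moderate supermartingale and $\alpha_i$ are increasing stopping times, then*

$$\sum_iE(Y_{\alpha_{i+1}}-2Y_{\alpha_i}-1)^+\le CL(Y_0+1).$$

(b) *Let $X$ consist of a bounded number of nonnegative supermartingales, all at most $M\ge1$ before a stopping time $\sigma$. Suppose that $F$ and its first two derivatives are bounded by $M$ when its arguments lie in $[0,M]$. Then $\|F(X_t)1_{t<\sigma}\|\le CM^3$.*

PROOF. (a) Let $h(u)=u\log(K/u)$, where $K=e\sup(Y+1)$. On the range of $Y+1$ this function is nonnegative, increasing and concave. At $u'$ it lies at least $(\log2)(u'-2u)^+$ below its tangent at $u$. Apply this to $Y+1$ and telescope.

(b) Truncate each component at $M$. It remains a supermartingale, with expected total drift at most $M$ and expected sum of squared increments at most $3M^2$. Taylor's formula bounds the drift of $F(X)$. Setting the process to zero at $\sigma$ adds at most $M$. □

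**4. Construction of guides.** Let $I\subset Q$ be a segment containing the origin at time $0$, and let $M\ge CL$. Call an arc *tame* if

$$x_0\in I,\qquad P_0(x)+P_0^*(p)\le M,\qquad|\langle p_0,y\rangle|\le M\ \text{ for }y\in I.$$

The constructions in this section use only the background, but their conclusions hold for all tame arcs.

Fix stopping times $\alpha_1\le\dots\le\alpha_N\le b$, called *checkpoints*, and an integer $k\le N$, with $N$ moderate. Put $\alpha_j=b$ for $j>N$, and $\beta_j=\alpha_{j+k}$. The symbol avg stands for $N^{-1}\sum_jE$, where the $j$th term is counted only on $\{\alpha_j<b\}$. For a moderate supermartingale $Y\ge0$ define

$$\operatorname{loss}_j(Y)=E_{\alpha_j}\big[Y_{\alpha_j}-Y_{\beta_j}+(Y_{\beta_j}-2Y_{\alpha_j}-1)^+\big].$$

Proposition 3.3(a), applied to each residue class modulo $k$, gives

$$\operatorname{avg}\operatorname{loss}_j(Y)\le C(k/N)L(Y_0+1).\tag{4.1}$$

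Let $G_j(w)$ be the least expected cost from state $w$ at time $\alpha_j$ to time $\beta_j$, with terminal function $(\Gamma_{\beta_j}-1)^+$. Put

$$K_j=\{w\in3Q:G_j(w)\le k/N\},$$

and let $g_j$ be the gauge of this convex set. Since $G_j(0)=0$, the gauge is moderately Lipschitz. Moreover $g_j(w)\ge|w|/C$, and $\Gamma_{\alpha_j}\le2$ on $K_j$.

PROPOSITION 4.1. *Two successive batches of $n$-dimensional problems on the window yield a policy $y$ with $y_0\in I$ and positive definite matrices $A_j$, known at time $\alpha_j$, as follows. With $F_j=\max_{|u|\le1}g_j(y_{\alpha_j}+A_ju)$,*

$$P_0(y)+\operatorname{avg}F_j\le CL,\qquad\operatorname{avg}|A_j^{-1}(x_{\alpha_j}-y_{\alpha_j})|\le CLM$$

*for every tame arc $(x,p)$.*

PROOF. The first batch computes the $G_j$. For a tame arc put

$$\lambda=2P_{\alpha_j}(x)+1+(N/k)\operatorname{loss}_j(P(x)).$$

By convexity, the policy $x/\lambda$ shows that $x_{\alpha_j}/\lambda\in K_j$. Hence $\operatorname{avg}g_j(x_{\alpha_j})\le CLM$ by (4.1).

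Define the convex functions

$$\varphi_j(w)=\min_{A\succ0}\Big\{\max_{|u|\le1}g_j(w+Au)-\log\det A\Big\}.$$

The bounds on $g_j$ imply that, for $w\in Q$, the minimizing $A$ and its inverse are moderate and $|\varphi_j-g_j|\le CL$. Let $y$ minimize $P_0(y)+\operatorname{avg}\varphi_j(y_{\alpha_j})$ subject to $y_0\in I$, and let $A_j$ be the corresponding matrices. Comparison with the zero policy proves the first inequality.

For the second, use coordinates in which the $j$th ellipsoid is the unit ball, and write $x_{\alpha_j}=\varrho e$ with $|e|=1$. For $|u|\le1$ and $0<\theta\le1/6$, put $t=\theta(1+\langle u,e\rangle)$. The point

$$(1-t)u+t\varrho e=\theta\varrho e+(\mathrm{Id}+\theta\varrho ee^{\mathsf T})u-tu$$

has gauge at most $F_j+2\theta g_j(x_{\alpha_j})$. Since $|tu|\le2\theta$, comparison of support functions shows that the convex hull of these points contains the ellipsoid with center $\theta\varrho e$ and matrix $(1-2\theta)(\mathrm{Id}+\theta\varrho ee^{\mathsf T})$. Thus replacing $y$ by $y+\theta(x-y)$ increases $\varphi_j$ by at most

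$$2\theta g_j(x_{\alpha_j})+3n\theta-\log(1+\theta\varrho).$$

It increases $P_0$ by at most $\theta M$. Choose $1/\theta$ moderate and so large that always $\theta\varrho\le1$. Then $\log(1+\theta\varrho)\ge\theta\varrho/2$, and optimality of $y$ gives $\operatorname{avg}\varrho\le CLM$. □

We next test whether a displacement inside an ellipsoid persists. Given moderate $R\ge1$ and $1/\kappa\ge1$, set

$$\nu=\frac\kappa{200},\qquad q_0=\frac\kappa{18R},\qquad\mu=\frac{\nu\kappa q_0}{64R},\qquad\zeta=\frac{\mu q_0}8,\qquad\bar y=\frac y{4R}.$$

Assume $k/N\le\nu/2$. Fix a checkpoint with $F_j\le R$ and drop the index $j$. Define

$$\psi(w)=\max\{\langle s,w-\bar y_\beta\rangle:\ \Gamma_\beta^*(s)\le1,\ \langle s,\bar y_\beta\rangle\ge-1\},$$

where $s$ is also confined to a moderate ball containing the prices of the tame arcs under consideration. Then $0\le\psi\le\Gamma_\beta+2$ on $Q$.

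A *probe* is an arc $(w,\pi)$ on $[\alpha,\beta]$ for the terminal function $\frac12(\Gamma_\beta-1)^++\nu\psi$. It starts from $w_\alpha=\bar y_\alpha+Ae/(8R)$, where $e$ is one of the $2n$ signed coordinate vectors. Put $z=w-\bar y$. The probe is *alive* as long as $\langle\pi_t,z_t\rangle\ge\mu$, and it *survives* if it is alive throughout $[\alpha,\beta)$.

PROPOSITION 4.2. *Let $(x,p)$ be tame, and let $Y$ be the sum of the three supermartingales (3.4) formed from $y$ and $p$.*

(a) *For every probe, $\langle\pi,z\rangle$, $\langle\pi,x\rangle$ and $\langle p,z\rangle$ are differences of nonnegative supermartingales on $[\alpha,\beta]$ whose initial values are at most*

$$CR\big(1+Y_\alpha+P_\alpha(x)+|A^{-1}(x_\alpha-y_\alpha)|\big).$$

(b) *If $Y_\alpha\le R$, $\operatorname{loss}(Y)\le\zeta$ and $|Ap_\alpha|\ge8R\sqrt n\,\kappa$, then some probe survives with conditional probability at least $q_0/4$.*

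PROOF. Let $H_t\ge0$ be the cost-to-go of the probe problem. By the definition of $K$, we have $H_\alpha\le k/N+\nu(3+k/N)\le4\nu$ on $K$. As $w_\alpha\in K$,

$$E_\alpha\sum_{\alpha\le t<\beta}\Phi_t(w)\le4\nu,\qquad E_\alpha(\Gamma_\beta(w_\beta)-1)^+\le8\nu,\tag{4.2}$$

and $\langle\pi_\alpha,w'-w_\alpha\rangle\le1$ for all $w'\in K$.

(a) Take $w'=0$, $2w_\alpha$ and $w_\alpha+Au/(8R)$ with $|u|\le1$. This gives $|\langle\pi_\alpha,w_\alpha\rangle|\le1$ and $|A\pi_\alpha|\le8R$. Hence

$$|\langle\pi_\alpha,y_\alpha\rangle|\le8R,\qquad|\langle\pi_\alpha,x_\alpha\rangle|\le8R\big(1+|A^{-1}(x_\alpha-y_\alpha)|\big).$$

Since $2\bar y_\alpha-w_\alpha\in K$, also $\langle p_\alpha,w_\alpha\rangle\ge-2-3Y_\alpha$. The probe's terminal function lies between $0$ and $\Gamma_\beta+1$, so (3.5) and (4.2) bound its primal and dual costs by $4$. Now apply (3.4) on $[\alpha,\beta]$ to each pairing.

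(b) Choose $e$ so that $\ell_t=\langle p_t,z_t\rangle$ has $\ell_\alpha\ge\kappa$. Fenchel's inequality, (4.2) and the bound on the loss give $E_\alpha\ell_\beta\ge\kappa-4\nu-2\zeta$. On the other hand,

$$\ell_\beta\le\Gamma_\beta(w_\beta)+2Y_\beta,\qquad E_\alpha[Y_\beta1_{Y_\beta>4R}]\le4\zeta.$$

For the event $\mathcal E=\{Y_\beta\le4R,\ \ell_\beta\ge\kappa/4\}$ it follows that

$$E_\alpha\ell_\beta\le\kappa/4+9R\Pr\nolimits_\alpha(\mathcal E)+8\nu+12\zeta.$$

Thus $\Pr_\alpha(\mathcal E)\ge q_0$. On $\mathcal E$, the vector $p_\beta/(4R)$ is admissible in the definition of $\psi$, so $\psi(w_\beta)\ge\kappa/(16R)$. Consequently

$$\langle\pi_t,z_t\rangle\ge H_t(w_t)-H_t(\bar y_t)\ge\frac{\nu\kappa}{16R}\Pr\nolimits_t(\mathcal E)-U_t,$$

where $U_t=E_t[\sum_{t\le i<\beta}\Phi_i(\bar y)+(\Gamma_\beta(\bar y_\beta)-1)^+]$.

The process $U$ is a nonnegative supermartingale with $U_\alpha\le2\zeta$, so it reaches $\mu$ with probability at most $q_0/4$. The probability that $\mathcal E$ occurs after $\Pr_t(\mathcal E)$ has fallen below $q_0/2$ is at most $q_0/2$. So with probability at least $q_0/4$, the first term stays at least $2\mu$ while $U$ stays below $\mu$. □

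Probes can now be joined so as to cover the window whenever two tame arcs continue to disagree.

THEOREM 4.3. *Let $b\le B^D$, $B\ge2$ and $0<\epsilon<1$, with $B$, $M$ and $1/\epsilon$ moderate. Put $M_1=C(BM/\epsilon)^c$. Using $3D$ successive batches of $n$-dimensional problems on the window and $C$ further rounds, one can construct stopping times $0=\theta_0\le\dots\le\theta_J=\tau\le b$, with $J\le M_1$, and adapted processes $z,\pi$, called the guide, with these properties.*

(a) *$\langle\pi_t,z_t\rangle\ge1/M_1$ for $\theta_j<t<\theta_{j+1}$.*

(b) *For each tame arc, $\langle\pi,z\rangle$, $\langle\pi,x\rangle$ and $\langle p,z\rangle$ agree on each piece $[\theta_j,\theta_{j+1})$ with differences of nonnegative supermartingales whose initial values have expectation at most $M_1$.*

(c) *For any two tame arcs,*

$$\Pr\{\tau<b\ \text{ and }\ \langle p_t-p_t',x_t-x_t'\rangle\le-\epsilon\text{ for all }t\}\le\epsilon.$$

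PROOF. First consider one system of checkpoints. At a checkpoint with $F_j\le R$, if no probe is being held, launch the probe with the largest conditional survival probability. Hold it until it dies or reaches $\beta_j$. A period is *covered* if a living probe is held at its beginning. Call $[\alpha_j,\alpha_{j+1})$ *deficient* if it contains an uncovered period.

Fix two tame arcs, and let $\sigma$ be the first time their product in (c) exceeds $-\epsilon$. Call a checkpoint *good* if $F_j\le R$ and, for both arcs,

$$|A_j^{-1}(x_{\alpha_j}-y_{\alpha_j})|\le R,\qquad Y_{\alpha_j}\le R,\qquad\operatorname{loss}_j(Y)\le\zeta.$$

Since $Y_0\le5M$, Proposition 4.1 and (4.1) bound the expected fraction of other checkpoints by $CLM(1/R+k/(N\zeta))$.

At a good checkpoint before $\sigma$, one of the two prices satisfies $|A_jp|\ge\epsilon/(4R)$. With $\kappa=\epsilon/(32R^2\sqrt n)$, Proposition 4.2 shows that a launch there survives with probability at least $q_0/4$. At most $N/k+1$ launches survive, so the expected number of such launches is at most $4(N/k+1)/q_0$.

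In a deficient interval, either $F_j>R$ or a probe dies. Put $\epsilon'=\epsilon/(DB)$ and choose, in this order,

$$R=CLM/\epsilon',\qquad k=\lceil C/(q_0\epsilon')\rceil,\qquad N=\lceil CkLM/(\zeta\epsilon')\rceil.$$

The expected number of deficient intervals beginning before $\sigma$ is then at most $\epsilon'N$. Their number exceeds $N/B$ with probability at most $\epsilon/D$.

We repeat this construction $D$ times. Let $\mathcal U_0$ be the set of all periods. In repetition $i$, place checkpoints at the first element of $\mathcal U_{i-1}$ and at every $B^{D-i+1}$th element after it, up to $N$ checkpoints. Missing checkpoints equal $b$. Remove the covered periods from $\mathcal U_{i-1}$ to obtain $\mathcal U_i$. These sets are adapted. Let $\tau$ be the first $t$ such that

$$|\mathcal U_i\cap[0,t]|>NB^{D-i}$$

for some $i$, and let $\tau=b$ if there is none.

Suppose that $\tau<b$ and $\tau<\sigma$, and take the least such $i$. Up to time $\tau$, each interval of repetition $i$ contains at most $B^{D-i+1}$ elements of $\mathcal U_{i-1}$. More than $N/B$ of these intervals must therefore be deficient. Summing over $i$ proves (c).

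Assign each covered period before $\tau$ to its probe in the first repetition that covers it. The maximal runs assigned to one probe are pieces. Each of the at most $N$ remaining periods is a piece by itself, with $z=\pi=0$. There are $O(DN)$ pieces, and (a) holds. Property (b) follows from Propositions 4.1 and 4.2(a), by optional stopping and summation over the probes. □

**5. Elimination of slow coordinates.** Consider a problem on $0,\dots,b$ whose state is $(v,r)\in[-1,1]^{n-1}\times[-1,1]^3$, with $r_0=r_b=0$. A *broken policy* may enter period $t>0$ with any $r_t\in[-1,1]^3$, regardless of the value $\tilde r_t$ with which it left the preceding period. Optimization over broken policies has state dimension $n-1$, because $r$ and $\tilde r$ become controls.

PROPOSITION 5.1. *Let $M\ge1$ and $1/\eta\ge1$ be moderate. By solving $C(ML/\eta)^c$ successive problems of dimension $n-1$, with $C$ further rounds after each, one can compute a number $Y$ such that:*

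(a) *$Y\le\mathrm{cost}+\eta$ for every ordinary policy with $\|r\|\le M$;*

(b) *for every adapted $q$ with $q_0=q_b=0$ and $\|q\|\le M$,*

$$Y\ge\inf_{\rm broken}\Big\{\mathrm{cost}+E\sum_t\langle q_t,\tilde r_t-r_t\rangle\Big\}-\eta.$$

PROOF. We write the argument for scalar $r$. The three coordinates are treated alike and their contributions added. Stars mark the policy in (a) and the price in (b).

For a broken policy put $h_t=\tilde r_{t+1}-r_t$, $d_t=E_th_t$ and $e_t=h_t-d_t$. Write

$$[X,X']=E\sum_tX_tX_t',\qquad|X|_1=E\sum_t|X_t|,\qquad\mathcal N(h)=|d|_1+[e,e].$$

Expanding $(r^*_{t+1})^2$ and summing gives $\mathcal N(h^*)\le CM$.

Let $\bar r$ have increments $h$, and let $q$ have drift $\rho_t=E_tq_{t+1}-q_t$. For stopping times $t'\le t''$,

$$E_{t'}\sum_{t'\le t<t''}(q_{t+1}h_t+\rho_t\bar r_t)=E_{t'}q_{t''}\bar r_{t''}-q_{t'}\bar r_{t'}.\tag{5.1}$$

Similarly, with $(q_+)_t=q_{t+1}$, the sum in (b) equals $[q_+^*,h]+[\rho^*,r]$.

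*Bounded states and prices.* Suppose we are given a broken policy and an adapted $\rho$ with $|\rho|\le2M$. Fix $\Theta\ge2M$. Cut time into blocks, ending a block as soon as $|\sum h_t|\ge\Theta$ or $\sum|\rho_t|\ge\Theta$ within it. The expected number $\chi$ of cuts satisfies

$$\chi\le4(|\rho|_1+\mathcal N(h))/\Theta.\tag{5.2}$$

On a block $[t',t'']$ put $S=\sum h_t$ and $\Pi=E_{t'}\sum\rho_t$. Let $\bar r$ have increments $h$ and initial value $\operatorname{sign}\Pi$, or $0$ on the first block. Let $q$ have drift $\rho$ and final value $M\operatorname{sign}S$, or $0$ if $t''=b$. Then $|\bar r|\le2\Theta$ and $|q|\le3\Theta$. The martingale increments $\varpi_t=q_{t+1}-E_tq_{t+1}$ satisfy $[\varpi,\varpi]\le9\Theta^2(1+\chi)$.

Let $J_1$ be the expected sum of $|S|$ over all blocks but the last. Let $J_2$ be the expected sum of $|\Pi|$ over all blocks but the first. Three applications of (5.1) give

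$$\begin{aligned}
[q_+,h]+[\rho,\bar r]&=MJ_1+J_2,\\
[q_+^*,h]+[\rho^*,\bar r]&\le MJ_1+2M\chi,\\
[q_+,h^*]+[\rho,r^*]&\le J_2+2M\chi.
\end{aligned}$$

Fix $\zeta>0$ and set

$$y=\mathrm{cost}+MJ_1+2M\chi+[\rho,r-\bar r]-\tfrac\zeta2|\rho|_1.$$

If $y_*$ denotes the infimum in (b), the three relations imply

$$y\ge y_*-[\rho^*-\rho,r-\bar r]-\tfrac\zeta2|\rho|_1,\tag{5.3}$$

$$y\le\mathrm{cost}+[\rho,r-r^*]+[q_+,h-h^*]+4M\chi-\tfrac\zeta2|\rho|_1.\tag{5.4}$$

*The iteration.* Let $\omega'(u)=\operatorname{arsinh}(bu)$, and let $\mathcal D$ be the Bregman distance of $\omega$. If $\omega'(u^+)=\omega'(u)-sg$ and $s|g|\le1$, then

$$g(u-u^*)\le s^{-1}[\mathcal D(u^*,u)-\mathcal D(u^*,u^+)]+2sg^2(|u|+1/b).\tag{5.5}$$

This follows from the three-point identity and $(\omega^*)''=b^{-1}\cosh$. For processes, sum $\mathcal D$ over time and take expectations. For increments put $\mathcal D(h,\hat h)=\mathcal D(d,\hat d)+\frac12[e-\hat e,e-\hat e]$.

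Start from $\rho=0$ and $\hat h=(\hat d,\hat e)=0$. In each iteration choose a broken policy minimizing

$$\mathrm{cost}+[\rho,r]+\zeta\mathcal N(h)+s^{-1}\mathcal D(h,\hat h).\tag{5.6}$$

This is a problem of dimension $n-1$, with $d_t$ a control and $d_t=E_th_t$ imposed by an exact penalty. Construct $\bar r$, $q$ and $y$ as above. Then update by

$$\omega'(\hat d^{\,+})=\omega'(d)-sE_tq_{t+1},\qquad\hat e^+=e-s\varpi,$$

$$\omega'(\rho^+)=\omega'(\rho)+s(r-\bar r-\zeta\operatorname{sign}\rho).$$

Finally clip $\rho^+$ to $[-2M,2M]$, which does not increase $\mathcal D(\rho^*,\rho^+)$.

Take $\Theta=64M/\zeta$ and $s=\zeta/(C\Theta^2)$. By (5.3) and (5.5),

$$y\ge y_*-C\zeta M-s^{-1}[\mathcal D(\rho^*,\rho)-\mathcal D(\rho^*,\rho^+)].\tag{5.7}$$

For the other direction, optimality in (5.6) gives

$$\mathrm{cost}+[\rho,r-r^*]\le\mathrm{cost}^*+C\zeta M-\zeta\mathcal N(h)+s^{-1}[\mathcal D(h^*,\hat h)-\mathcal D(h^*,h)].$$

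Inequality (5.5) and its Euclidean counterpart give

$$[q_+,h-h^*]\le s^{-1}[\mathcal D(h^*,h)-\mathcal D(h^*,\hat h^+)]+Cs\Theta^2(|d|_1+1+\chi).$$

Insert these in (5.4). By (5.2), the negative multiples of $\mathcal N(h)$ and $|\rho|_1$ absorb the positive ones. Hence

$$y\le\mathrm{cost}^*+C\zeta M+s^{-1}[\mathcal D(h^*,\hat h)-\mathcal D(h^*,\hat h^+)].\tag{5.8}$$

Both initial distances are at most $CML$. Let $Y$ be the average of $y$ over $\lceil L/(s\zeta)\rceil$ iterations, with $\zeta=\eta/(CM)$. Summing (5.7) and (5.8) proves the assertions. □

**6. Transfer across a window.** Suppose a new convex terminal function $V_b$ of moderate size is supplied, at distance at most $1$ from that of the background. We wish to approximate $V_0$ without solving another problem of dimension $n$.

Let $I=[x^0,x^1]\subset Q$, and normalize by the background arc from $x^0$. Call $I$ *short* if $\Gamma_0\le2$ on the concentric segment of three times its length. Suppose $I$ is short. Subtract a scenario-dependent constant so that $V_b(0)=0$; this does not affect differences of $V_0$.

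Fix a moderate $\Omega\ge CL$, and take the guide of Theorem 4.3 with $M=C\Omega$. Define a substitute terminal function $W_b$ as follows.

- On $\{\tau<b\}$ it is $\Gamma_b+\Omega$.
- On $\{\tau=b\}$ it is the supremum of $\Gamma_b$ and of the affine functions of moderate slope lying below both $V_b+\Omega$ and $\Gamma_b+2\Omega$ on $Q$.

Its cost-to-go functions satisfy

$$\Gamma_t\le W_t\le\Gamma_t+2\Omega,\tag{6.1}$$

and $W_\tau$ is explicitly known.

The terminal price of a $V$-arc is a $CL$-subgradient of $\Gamma_b$, by (3.3). That of a $W$-arc is a $2\Omega$-subgradient. By (3.5), the initial prices are approximate subgradients of $\Gamma_0$ with the same tolerances. Shortness therefore bounds $|\langle p_0,x^1-x^0\rangle|$ when $x_0\in I$. Using (3.5) again, we see that both kinds of arc from $I$ are tame. For $V$-arcs, $M$ can even be replaced by $CL$.

PROPOSITION 6.1. *If $d=2\epsilon+CL^2/\Omega\le1/4$, then*

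$$|(V_0-W_0)(x^1)-(V_0-W_0)(x^0)|\le CL\sqrt d.$$

PROOF. Take a $V$-arc $(x,p)$ and a $W$-arc $(x',p')$ from any two points of $I$, and let $\Delta_t$ be their product (3.2). On $\{\tau<b\}$ we have $\Delta_b\ge-1$. In all cases $\Delta_b\ge-CL-2\Omega\ge-3\Omega$.

Suppose $\tau=b$ and $|V_b-\Gamma_b|(x_b)\le\Omega/2$. The tangent of $V_b+\Omega$ at $x_b$ then lies below $\Gamma_b+2\Omega$, so it is a tangent of $W_b$. In this case $\Delta_b\ge0$.

If instead $|V_b-\Gamma_b|(x_b)>\Omega/2$, then (3.3) with $\theta=CL/\Omega$ gives $\Gamma_b(x_b)\ge\Omega^2/(CL)$. This event has probability at most $CL^2/\Omega^2$.

Stop the supermartingale $\Delta$ when it first exceeds $-\epsilon$. Theorem 4.3(c) yields

$$\Delta_0\ge-\epsilon-\epsilon-3\Omega\cdot CL^2/\Omega^2\ge-d.$$

Now apply Proposition 3.2(b) on $I$, with $f=V_0$ and $\theta=\sqrt d$. □

PROPOSITION 6.2. *For moderate $1/\eta\ge1$, the values $W_0(x^0)$ and $W_0(x^1)$ can be computed within $\eta$ by $C(M_1/\eta)^c$ successive batches of problems of dimension $n-1$, and as many further rounds.*

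PROOF. We work backward through the pieces, starting from $\widetilde W_\tau=W_\tau$. On a piece $[\alpha,\beta)$, suppose a convex function $\widetilde W_\beta$ obeying (6.1) has been computed.

Theorem 4.3 gives bounds in expectation, whereas Proposition 5.1 needs bounds in every scenario. We therefore introduce two more coordinates, which allow both the policy and its prices to be abandoned when they become large.

For a convex function $f$ on a cube, let $f^\sharp(\lambda,x)$ be the maximum of $\lambda a+\langle s,x\rangle$ over the affine minorants $a+\langle s,\cdot\rangle$ whose coefficients obey a sufficiently large moderate bound. This function is convex and moderately Lipschitz. It satisfies $f^\sharp(0,0)=0$ and, on the cube, $f^\sharp(1,x)=f(x)$. Define $\Phi_t^\sharp$ by applying this operation to each $c_{t,i}$ in (2.1).

The lifted state is $(\lambda,x,H)$, where $\lambda$ is a surviving mass and $H$ a budget. With $X$ now a control, the cost of moving to $(\lambda',x',H')$ is

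$$\Big[\Phi_t^\sharp(\lambda,x,X)+E_t\Big((\Gamma_{t+1}+2\Omega)^\sharp(\lambda-\lambda',X-x')+\max\{H',\Gamma_{t+1}^\sharp(\lambda',x')\}\Big)-H\Big]^+.\tag{6.2}$$

Where $t+1=\beta$, replace the integrand by $\widetilde W_\beta^\sharp(\lambda,X)$. Outside the piece the costs are zero. In the first period use $(\lambda,x,H)=(1,\bar x,0)$, for a grid point $\bar x\in Q$.

At intermediate times use the linear coordinates

$$r=\Big(\lambda,\ \frac{\langle\pi_t,x\rangle}{2M_2},\ \frac H{2M_2}\Big),\qquad v=x-\frac{\langle\pi_t,x\rangle}{\langle\pi_t,z_t\rangle}z_t\in\pi_t^\perp,$$

where $M_2\ge2\Omega$ will be chosen below. Restrict $r$ to $[-1,1]^3$, and $v$ to a moderate cube in an adapted basis of $\pi_t^\perp$. At all other times set $r=0$.

Apply Proposition 5.1 conditionally at time $\alpha$, with accuracy $\eta_1$ and bound $C(M_1M_2)^c$. Call its output $Y(\bar x)$. Let $\widetilde W_\alpha$ be the supremum of $\Gamma_\alpha$ and of the affine functions of moderate slope that lie below $\Gamma_\alpha+2\Omega$ on $Q$ and below $Y$ on the grid. This preserves (6.1).

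To estimate the error, fix a $W$-arc $(x,p)$ from $x^0$ or $x^1$. Let $\ell_t$ be its tangent to $W_t$. Let $e_\alpha\ge0$ be the least number such that

$$\widetilde W_\alpha\ge\ell_\alpha-e_\alpha\ \text{ on }Q,\qquad\widetilde W_\alpha(x_\alpha)\le\ell_\alpha(x_\alpha)+e_\alpha.$$

Always $e_\alpha\le2\Omega$. Consider the supermartingales in Theorem 4.3(b), those in (3.4) for $(x,p)$, and $W_t(x_t)$. Let $\sigma$ be the first time in the piece at which one of them exceeds $M_2$, or $\beta$ if there is none. Then $\Pr(\sigma<\beta)\le CM_1/M_2$. We claim that

$$e_\alpha\le E_\alpha e_\beta+2\Omega\Pr\nolimits_\alpha(\sigma<\beta)+\eta_1.\tag{6.3}$$

This is trivial if $\sigma=\alpha$, so suppose $\sigma>\alpha$.

*Upper bound.* Follow the arc with $\lambda=1$, and move to $(0,0,0)$ at time $\sigma$. For $\alpha<t<\sigma$, let $H_t$ be the expected remaining cost. This includes the final payment $\Gamma_\sigma(x_\sigma)+2\Omega$ if $\sigma<\beta$, and $\widetilde W_\beta(x_\beta)$ otherwise.

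Then $\Gamma_t(x_t)\le H_t\le P_t(x)+2\Omega$, so (6.2) vanishes after the first period. The first period costs at most

$$\ell_\alpha(x_\alpha)+E_\alpha e_\beta+2\Omega\Pr\nolimits_\alpha(\sigma<\beta).$$

After time $\alpha$ the budget is a bounded nonnegative supermartingale, and Proposition 3.3(b) bounds the other components of $r$ in norm. Proposition 5.1(a) therefore gives the upper half of (6.3).

*Lower bound.* The optimality conditions behind (3.1) provide affine minorants of the $c_{t,i}$ whose weighted conditional expectation is identically $\ell_t(x)-E_t\ell_{t+1}(X)$. Their coefficients are moderate, being subgradients plus the normal vectors to the cubes that balance them. Writing $\ell_t[\lambda,x]=\lambda\ell_t(0)+\langle p_t,x\rangle$, we obtain

$$\Phi_t^\sharp(\lambda,x,X)\ge\ell_t[\lambda,x]-E_t\ell_{t+1}[\lambda,X].$$

By (6.1), $(\Gamma_t+2\Omega)^\sharp\ge\ell_t[\,\cdot\,]$. For $|\lambda|\le1$ we also have $\Gamma_t^\sharp\ge\ell_t[\,\cdot\,]-2\Omega$ and $\widetilde W_\beta^\sharp\ge\ell_\beta[\,\cdot\,]-e_\beta$.

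Put $a_t(\lambda,x,H)=1_{t<\sigma}(\ell_t[\lambda,x]-H)$. The preceding inequalities show that (6.2) is at least

$$a_t(\lambda,x,H)-E_t\big[a_{t+1}(\lambda',x',H')+2\Omega\,1_{\sigma=t+1<\beta}+e_\beta1_{\beta=t+1}\big].$$

Sum along any broken policy. The terms in $v$ cancel. What remains is the expression in Proposition 5.1(b), with

$$q_t=1_{\alpha<t<\sigma}\Big(W_t(x_t)-\langle p_t,x_t\rangle,\ \ 2M_2\frac{\langle p_t,z_t\rangle}{\langle\pi_t,z_t\rangle},\ \ -2M_2\Big).$$

By Theorem 4.3(a,b) and Proposition 3.3(b), $\|q\|\le C(M_1M_2)^c$; for this purpose extend the reciprocal smoothly below $1/M_1$. Hence, at every grid point,

$$Y(\bar x)\ge\ell_\alpha(\bar x)-E_\alpha e_\beta-2\Omega\Pr\nolimits_\alpha(\sigma<\beta)-\eta_1.$$

This completes the proof of (6.3).

Summing over the pieces gives $e_0\le M_1(C\Omega M_1/M_2+\eta_1)$. Take $\eta_1=\eta/(2M_1)$ and $M_2=C\Omega M_1^2/\eta$. □

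It remains to assemble these differences into one convex function.

THEOREM 6.3. *Let the background be solved on a window of length $b\le B^D$, and let $1/\eta\ge1$ be moderate. After a preparation using $C$ batches of $n$-dimensional problems on the window, the following is possible. Given any convex $V_b$ of moderate size within distance $1$ of the background terminal function, one can compute a convex $U$ with $\delta(U,V_0)\le\eta$. This takes $C(BL/\eta)^c$ successive batches of dimension $n-1$ and as many further rounds. The Lipschitz bound on $U$ depends only on the period costs.*

PROOF. Prepare guides for all short segments with grid endpoints. Put $\eta'=\eta^2/(CL^2)$, $\epsilon=(\eta'/CL)^2$ and $\Omega=CL^2/\epsilon$. Propositions 6.1 and 6.2 give the difference of $V_0$ across each such segment within $\eta'$. Undo the normalizations. By linear programming on the grid, find a convex $U$ that matches all these estimates within $\eta'$ and obeys the Lipschitz bound of the period costs. The function $V_0$ shows that this is feasible.

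Take $x,x'\in Q$. Let $S$ be the second difference $V_0(x)+V_0(x')-2V_0((x+x')/2)$, and let $\hat S$ be that of the background. Applying (3.3) at the midpoint with $\theta=1/4$ gives $\hat S\le2S+CL$.

Parametrize $[x,x']$ by $[0,1]$. Apart from two negligible ends, it splits dyadically into $CL$ intervals $I'$ such that $\min\{t,1-t\}\ge|I'|$ on the triple of $I'$. On that triple the background's slope varies by at most $\hat S/|I'|$. Dividing $I'$ into $\lceil2\hat S\rceil+1$ equal parts therefore gives segments that remain short after rounding to the grid. It follows that

$$|(V_0-U)(x)-(V_0-U)(x')|\le CL\eta'(L+S).$$

If $p\in\partial V_0(x)$, then $V_0(x')-V_0(x)-\langle p,x'-x\rangle\ge S$. So for $p'\in\partial U(x')$,

$$\langle p-p',x-x'\rangle\ge S-CL\eta'(L+S)\ge-\eta^2.\qquad\square$$

**7. Bounds on aggregations and scenarios.** We can now prove the main results.

THEOREM 7.1. *For every $n$, $m$ and $\gamma>0$ there is a constant $C$ with the following property. On every finite scenario tree, with any positive weights, a hedging scheme computes all cost-to-go functions of any problem of type $(n,m)$ and size $Z$ within $1/Z$ in at most*

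$$CT^\gamma\log^CZ$$

*rounds. It tolerates aggregation errors of $Z^{-C}$. Its list lengths, entries and work per scenario are at most $Z^C$.*

PROOF. Let $B=\max\{2,\lceil T^{1/D}\rceil\}$, and pad the horizon to $B^D$. We show that problems of dimension $n$ and horizon $B^j$, $j\le D$, can be solved in $CB^{c_1n}L^C$ rounds, with $c_1$ absolute. The induction is on $n$ and then on $j$, for all $m$ and all moderate sizes at once. For $n=0$ the periods separate and two rounds suffice. For $j=0$ use Proposition 3.1.

Otherwise use $B$ windows of length $B^{j-1}$, and begin with zero estimates at their boundaries. Suppose all estimates are within distance $\delta_0$ of the true functions. Initially $\delta_0$ is moderate. Rescale costs so that $\delta_0=1/2$, and perform Steps 1–3 of §2, using Theorem 6.3 with $\eta=1/(4B)$.

The last terminal function is exact. By Proposition 3.2(a), each backward step adds at most $\eta$ to the error. Thus every new estimate is within $1/4$ of the truth. It is also within $1$ of the old estimate, as Theorem 6.3 requires for the next window. One pass therefore halves $\delta_0$, and $CL$ passes make it negligible.

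A final execution of Step 1 gives functions $U_t$ at negligible distance from $V_t$ for all $t$. Let $\hat X$ minimize $\Phi_t(x,X)+E_tU_{t+1}(X)$. Apply the rescaled (3.3) at $\hat X$, with $\theta=1/2$ and the subgradient from the optimality condition. Up to negligible terms, the excess of any $X$ over $\hat X$ in the true objective lies between zero and twice its excess in the approximate objective. Hence the policy furnished by Proposition 3.1 has negligible regret from every state. One more round evaluates it and gives the $V_t$ themselves.

The number of rounds is at most

$$CL\Big[CB^{c_1n}L^C+B\,(B^2L)^c\,CB^{c_1(n-1)}L^C\Big].$$

This closes the induction with $c_1=2c+1$. The recursion has bounded depth, so all sizes and list lengths stay moderate and all numbers of controls stay bounded. Finally choose $D\ge c_1n/\gamma$. □

To pass from aggregations to scenarios, we evaluate the scheme only where it is needed. This device is familiar from [17] and [8]–[10].

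THEOREM 7.2. *Fix $n$ and $\gamma>0$. In $(\mathscr P)$, let the costs be convex, $\Lambda$-Lipschitz and bounded by $\Lambda\ge1$ on $Q\times Q$. Suppose they can be evaluated, and that independent samples of $\xi_{t+1}$ can be drawn conditionally on any history. Let $0<\varepsilon\le1$ and $Z=3T\Lambda/\varepsilon$. There is a randomized algorithm that uses at most*

$$\exp(CT^\gamma\log^CZ),\qquad C=C(n,\gamma),\tag{7.1}$$

*samples, cost evaluations and arithmetic operations, and finds the optimal value within $\varepsilon$ with probability at least $1-1/Z$. There is also a randomized nonanticipative policy, with expected cost within $\varepsilon$ of the optimum, whose decisions along the observed history are computed within the same bound.*

PROOF. Imagine a tree in which each node has $N_0$ independently sampled children of equal weight. The true cost-to-go functions are $\Lambda$-Lipschitz and bounded by $T\Lambda$. At each node and each point $x$ of a fine grid, apply Hoeffding's inequality to

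$$\min_{x'}\{f_{t+1}(x,x')+V_{t+1}(x')\}.$$

The logarithm of the number of nodes is $O(T\log N_0)$. So a moderate $N_0$ makes all the empirical averages negligibly inaccurate, except with negligible probability. By backward induction, the sampled tree then has nearly the true cost-to-go functions.

Apply Theorem 7.1 on this tree, and let $R$ be its number of rounds. Answer the requests of each round at a node by averaging over $N_1$ independent uniformly chosen scenarios through that node. Condition on the tree and on the earlier rounds. Another application of Hoeffding's inequality and the union bound shows that a moderate $N_1$ makes every answer sufficiently accurate, again except with negligible probability.

Generate nodes and samples only when they are needed, and store them for reuse. The record of one scenario after round $i$ depends on at most $1+(T+1)N_1$ records after round $i-1$. Thus the output at the root involves at most $(1+(T+1)N_1)^R$ scenarios, each requiring moderate work. This proves (7.1).

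For the policy, restart the calculation at each observed history and minimize $f_t(x_{t-1},\cdot)$ plus the estimated $V_t$. Use accuracy $\varepsilon/(8T)$ for both the estimate and the minimization, and failure probability $\varepsilon/(4T^2\Lambda)$. The expected regret of each decision is at most $\varepsilon/T$. These regrets sum to the excess cost of the policy. □

The dimension is fixed throughout, and no claim is made when it grows with $T$. Unlike the convergence theory of [1], the proof also uses the assumption that information is never lost. We do not know whether $T^\gamma$ can be replaced by a power of $\log T$ in every fixed dimension.
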